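# On the Storage Gain of Non-Linear Codes in Capacity-Achieving PIR Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Sun and Chen showed that in private information retrieval (PIR) with two messages and two databases, a non-linear code can attain the minimum retrieval rate with less storage than any linear code. We study how far this gain extends to larger systems, for single-round zero-error codes at the minimum retrieval rate. With two messages and $N$ databases, the optimal linear storage rate is $1+1/N$. We construct a non-linear code that stores less for every $N\ge2$, and prove that no code stores less than $1+(1-1/e)/N$. For $N\ge 3$ the previous outer bound was $1+1/N^2$, so this determines the order of the storage needed beyond one message. Sharper bounds hold for *grid codes*, which generalize the query structure of Tian, Sun and Chen and allow arbitrary coding functions. For two messages, the best grid code saves $\Theta(1/N^2)$ over linear codes. For two databases and $K\ge3$ messages, no grid code saves more than $9(K-1)2^{-K-1}$ over a known linear code.

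## 1 Introduction

In private information retrieval [1], a user downloads one of $K$ messages from $N$ databases, and no single database may learn which one. For long messages, Sun and Jafar [2] found the minimum retrieval rate when every database holds all the messages. How much the databases must store to support this rate is much less well understood.

The storage cost has been studied under MDS coding [3], under uncoded placement [4], and without structural constraints [5]–[8]. We follow the last formulation, and measure storage per database in units of one message. For $N=K=2$, Sun and Jafar [5] proved that single-round zero-error linear codes need storage $3/2$ at the minimum retrieval rate.

The work closest to ours is that of Tian, Sun and Chen [6]. They treated the four possible answers of a $(2,2)$ system as multiple descriptions of the messages, and reached storage $1.4387$ by binning non-linear descriptions. They also expressed the hope that this connection would lead to more efficient PIR codes. It is natural to ask whether the gain survives in larger systems, and whether it can become large there.

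The known outer bounds leave room for a large gain. Tian [7] proved that storage $K-1+N^{-K}$ is necessary, and raised this to $4/3$ for $N=K=2$ by introducing pseudo messages. He noted that the latter argument appears hard to generalize. Guo, Zhou and Tian [8] gave further codes and outer bounds, but to our knowledge the outer bounds of [7] remain the best published ones at the minimum retrieval rate for the systems studied here. In particular, for two messages the storage beyond one message could have been anywhere between $1/N^2$ and $1/N$.

In this work we show that this excess is $\Theta(1/N)$. Non-linear codes beat linear codes for every $N$, but they cannot remove more than a fraction $1/e$ of the excess. This outer bound places no restriction on the queries or on the coding functions. It improves on [7] for every $N\ge3$, while for $N=2$ the bound $4/3$ remains stronger.

We then turn to grid codes, the direct generalization of the multiple description structure in [6]. For two messages, we determine the gain of the best grid code up to a constant factor. For two databases, we determine its storage rate up to an error exponentially small in $K$. In both directions, the gain available within this structure vanishes as the system grows.

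The inner bound places the non-linear distribution of [5], [6] inside the linear code of [9]. The outer bounds use the copy technique of Zhang and Yeung [10], [11], which was brought to PIR in [7]. For two messages we copy the answers one at a time, so that original and copied answers can be mixed freely. This lets us treat all $N$ answers of a database together.

## 2 Preliminaries

### 2.1 Problem Definition

The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_2^L$. There are $N\ge2$ databases, indexed by $\mathbb Z_N=\{0,\dots,N-1\}$. Database $n$ stores a function $S_n\in\mathbb F_2^{\alpha_n}$ of the messages.

To retrieve $W_k$, the user draws queries $(Q_n^{[k]})_{n\in\mathbb Z_N}$ from finite alphabets, independently of the messages. On query $q$, database $n$ returns a function of $S_n$ that is $\beta_n^{(q)}$ bits long. We require:

- *Correctness:* $W_k$ is a function of $k$, the queries and the answers.
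- *Privacy:* for each $n$, the distribution of $Q_n^{[k]}$ does not depend on $k$.

The storage and retrieval rates are
$$
\bar\alpha=\frac1{NL}\sum_n\alpha_n,\qquad \bar\beta=\frac1{NL}\sum_n\mathbb E\,\beta_n^{(Q_n^{[k]})}.
$$
A code is *linear* if its storage and answer functions are $\mathbb F_2$-linear. By [2], the minimum retrieval rate is $\beta_0=N^{-1}+\dots+N^{-K}$.

**Definition 1.** A sequence of codes is *capacity-achieving* if $\bar\beta\to\beta_0$. The infimum of $\limsup\bar\alpha$ over such sequences is $\alpha^*(N,K)$. The infimum over sequences of linear codes is $\alpha_{\rm lin}(N,K)$.

**Definition 2.** In a *grid code*, the possible answers $A_q$ are indexed by $q\in\mathbb Z_N^K$, and $A_q$ is served by database $q_1+\dots+q_K$. To retrieve $W_k$, the user picks a uniformly random line parallel to the $k$-th axis and requests the $N$ answers on it. The storage, answer and decoding functions are arbitrary. The infimum in Definition 1 over sequences of grid codes is $\alpha_{\rm grid}(N,K)$.

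Each line contains exactly one index of each database, and this index is uniformly distributed whatever $k$ is. Grid codes are therefore private. The query structure is that of [9]. For $N=K=2$ it is the structure behind the entire inner bound of [6], with $(X_1,X_2,Y_1,Y_2)$ there corresponding to $(A_{00},A_{11},A_{10},A_{01})$.

### 2.2 Some Relevant Known Results

The results of [5]–[7] give
$$
\tfrac43\le\alpha^*(2,2)\le\tfrac14+\tfrac34\log_23<\tfrac32=\alpha_{\rm lin}(2,2),\qquad \alpha^*(N,K)\ge K-1+N^{-K}.
$$

Two linear grid codes serve as benchmarks. The first is the code of [9] for $K=2$. Let $L=N-1$, write the messages as $(a_1,\dots,a_{N-1})$ and $(b_1,\dots,b_{N-1})$, and put $a_0=b_0=0$. The answers are
$$
A_{ij}=a_i\oplus b_j, \tag{1}
$$
where $A_{00}$ is empty. Storing the other $N^2-1$ bits gives $\bar\alpha=1+1/N$ at $\bar\beta=\beta_0$.

The second is for $N=2$ and $L=1$, with answers $A_q=\bigoplus_kq_kW_k$. The even-weight answers span a space of dimension $K-1$, which gives $\bar\alpha=K-1/2$ at $\bar\beta=\beta_0$ [8, Construction A].

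### 2.3 Total Correlation and Copies

For a tuple $X=(X_1,\dots,X_m)$, the conditional total correlation is
$$
C(X|U)=\sum_jH(X_j|U)-H(X|U)\ge0,
$$
and $C(X)$ is the unconditional version. Since $C(X|Y,U)\ge0$,
$$
\sum_jI(X_j;Y|U)\le I(X;Y|U)+C(X|U). \tag{2}
$$
Linear functions of a uniform vector over a finite field also satisfy Ingleton's inequality [12]:
$$
I(A;B)\le I(A;B|V)+I(A;B|W)+I(V;W). \tag{3}
$$

The next lemma iterates the copy construction of [10], [11]. It is an entropy version of the repeated Cauchy–Schwarz argument used for box norms [13].

**Lemma 1.** *Let $W$ and $R=(R_1,\dots,R_m)$ be finite random variables. There is a joint distribution of $W$, $R^0=(R_1^0,\dots,R_m^0)$ and $R^1=(R_1^1,\dots,R_m^1)$ such that*

1. *$(W,R_1^{s_1},\dots,R_m^{s_m})$ is distributed as $(W,R)$ for every $s\in\{0,1\}^m$;*
2. *$I(R^0;R^1|W)\le2^mC(R|W)$.*

*Proof.* Start with the list $R_1,\dots,R_m$. At step $i$, let $O$ be the current list without $R_i$. Replace $R_i$ by two variables $R_i^0,R_i^1$, drawn independently from the conditional distribution of $R_i$ given $(W,O)$. Each $(W,O,R_i^s)$ is distributed as $(W,O,R_i)$, so item 1 follows by induction.

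Given $W$, the total correlation of the list is $C(O|W)+I(R_i;O|W)$ before the step and $C(O|W)+2I(R_i;O|W)$ after it. It therefore at most doubles. Its final value is at least $I(R^0;R^1|W)$, which proves item 2. ∎

## 3 A Special Case: Two Messages and Three Databases

This section is informal. The proofs are in Section 4.

Take the code (1) with $N=3$, and add the same non-linear term $c=a_1b_1$ to all nine answers.

| Database 0 | Database 1 | Database 2 |
|---|---|---|
| $U_{00}=c$ | $U_{10}=a_1\oplus c$ | $U_{11}=a_1\oplus b_1\oplus c$ |
| $U_{12}=a_1\oplus b_2\oplus c$ | $U_{01}=b_1\oplus c$ | $U_{20}=a_2\oplus c$ |
| $U_{21}=a_2\oplus b_1\oplus c$ | $U_{22}=a_2\oplus b_2\oplus c$ | $U_{02}=b_2\oplus c$ |

Differences along a line are unchanged, so the user can still decode. Up to complementation, the four entries with $i,j\in\{0,1\}$ are the four descriptions of [6].

Over a long block, we compress $U_{10}$ and $U_{01}$ to about $0.811$ bits each, and bin $U_{00}$ and $U_{11}$ to about $0.689$ bits each. The nine rates sum to $8$, as in the linear code. However, database 1 can store $(U_{10},U_{01})$ jointly in $1.5$ bits. The total storage falls from $8$ to about $7.877$, which gives $\bar\alpha\approx1.3129$ in place of $4/3$.

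The limit on such savings has the following source. In a symmetric capacity-achieving code, each database can produce $N$ answers that are independent given one message. Each of them reveals about $L/N^2$ bits on that message, and storage is saved only if these pieces of information overlap. If they overlap heavily, a resampled copy of a few answers predicts all $N$ of them. But such a copy carries little information, and by (2) it cannot predict many nearly independent answers at once. For $N=3$ this argument gives $\bar\alpha\ge1.2107$, compared with $10/9$ from [7].

## 4 Main Result

### 4.1 A General Inner Bound

Let $h=2-\frac34\log_23$ be the entropy of a bit that equals one with probability $1/4$, and let
$$
\gamma=2h-\tfrac32\approx0.1226 .
$$

**Theorem 1.** *For every $N\ge2$,*
$$
\alpha^*(N,2)\le\alpha_{\rm grid}(N,2)\le1+\frac1N-\frac{\gamma}{N(N-1)}.
$$

For $N=2$ this is the rate of [6]. As in that paper, we first allow errors and then remove them.

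**Lemma 2.** *For every $\delta>0$ and all large $m$, there is a scheme with grid queries for inputs $\mathbf a,\mathbf b\in\mathbb F_2^{(N-1)m}$ such that*

1. *the total storage is at most $m(N^2-1-\gamma+\delta)$;*
2. *the $N^2$ answer lengths sum to at most $m(N^2-1+\delta)$;*
3. *for at least $3/4$ of the pairs $(\mathbf a,\mathbf b)$, all $2N$ lines decode correctly.*

*Proof.* View the inputs as $m$ independent samples of the uniform bits $a_1,\dots,a_{N-1},b_1,\dots,b_{N-1}$. With $a_0=b_0=0$, define
$$
U_{ij}=a_i\oplus b_j\oplus a_1b_1 .
$$
Then $a_i=U_{ij}\oplus U_{0j}$ and $b_j=U_{ij}\oplus U_{i0}$. It thus suffices to deliver the sequences $U_{ij}^m$ on the requested line.

The bits $U_{00},U_{10},U_{01},1\oplus U_{11}$ are the indicators of the four values of $(a_1,b_1)$. Each has entropy $h$, and any two have joint entropy $3/2$. We code as follows, with each compression rate increased by an arbitrarily small amount.

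*The entries $U_{10}$ and $U_{01}$.* Both belong to database 1. It stores the index of $(U_{10}^m,U_{01}^m)$ in the jointly typical set, at rate $3/2$. It answers with the index of the requested sequence in that sequence's own typical set, at rate $h$.

*The entries $U_{00}$ and $U_{11}$.* For each, a bin index of rate $3/2-h$ is stored and sent. Every line through one of these entries contains $U_{10}$ or $U_{01}$, and the conditional entropy given either is $3/2-h$. Random binning [14], [15] therefore makes all four decodings succeed with probability tending to one.

*The other $N^2-4$ entries.* These are stored and sent uncompressed.

The answer rates sum to $N^2-4+2h+2(3/2-h)=N^2-1$. The storage rates sum to $\gamma$ less. For large $m$, some fixed choice of bins satisfies item 3. ∎

The expurgation step in [6] maps message pairs to correctly decoded pairs by an arbitrary injection. Since the user recovers only one of $\mathbf a$ and $\mathbf b$, that sequence alone must identify the requested message, so the injection has to be chosen with some care. We use binning at the encoder, in the manner of Marton [16].

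*Proof of Theorem 1.* Let $M=2^{(N-1)m}$, and call $(\mathbf a,\mathbf b)$ *bad* if some line fails in Lemma 2. Call $\mathbf a$ *usable* if it forms a bad pair with at most half of the sequences $\mathbf b$. By Markov's inequality, at least $M/2$ sequences are usable.

Put $g=2\log_2M+1$, and choose $\lfloor M/g\rfloor$ disjoint groups of $g$ sequences $\mathbf b$ uniformly at random. A given usable $\mathbf a$ is bad with every member of a given group with probability at most $2^{-g}$. Since $M^22^{-g}<1$, we can fix the groups so that this never happens.

Let $L=\lfloor\log_2\lfloor M/g\rfloor\rfloor=(N-1)m-O(\log m)$. Map the values of $W_1$ to distinct usable sequences, and the values of $W_2$ to distinct groups. The encoder takes the sequence $\mathbf a$ of $W_1$, picks $\mathbf b$ in the group of $W_2$ so that $(\mathbf a,\mathbf b)$ is not bad, and applies Lemma 2.

The sequence $\mathbf a$ determines $W_1$, and $\mathbf b$ determines $W_2$. This is therefore a zero-error grid code, with
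$$
\bar\alpha\le\frac{m(N^2-1-\gamma+\delta)}{NL},\qquad\bar\beta\le\frac{m(N^2-1+\delta)}{N^2L}.
$$
Letting $m\to\infty$ and then $\delta\to0$ proves the theorem. ∎

### 4.2 Outer Bounds

**Theorem 2.** *For every $N\ge2$,*
$$
\alpha^*(N,2)\ge1+\frac{1-1/e}{N},\qquad\text{and}\qquad\alpha_{\rm lin}(N,2)=1+\frac1N .
$$

Together with Theorem 1, this shows that $\alpha^*(N,2)<\alpha_{\rm lin}(N,2)$ for every $N$, and that $\alpha^*(N,2)=1+\Theta(1/N)$. The linear part extends the Ingleton argument of [5].

From now on we fix $N$, $K$ and a capacity-achieving sequence of codes. We write $x\lesssim y$ if $x\le y+o(L)$ along the sequence, and $x\simeq y$ if $x-y=o(L)$. Information quantities are computed with the queries fixed, and are then averaged over the queries.

We first record the equality conditions in the converse of [2].

**Lemma 3.** *Let $K=2$, and let $V,W$ be the two messages in either order. Let $A=(A_n)_{n\in\mathbb Z_N}$ be the answers when $V$ is requested. Then, for every $n$,*

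- *(a) $C(A)\simeq0$ and $\sum_{n'}H(A_{n'})\simeq(1+1/N)L$;*
- *(b) $H(A|V,A_n)\simeq0$;*
- *(c) $C(A|W)\simeq0$;*
- *(d) $H(A_n|V)\simeq H(A_n|W)\simeq L/N$.*

*Proof.* Let $B$ be the answers when $W$ is requested. Privacy gives $H(A_n|V)=H(B_n|V)$ and $H(A_n|W)=H(B_n|W)$. Using correctness as well,
$$
\begin{aligned}
(1+1/N)L\simeq N\bar\beta L&\ge\sum_nH(A_n)\ge H(A)=L+H(A|V)\\
&\ge L+\frac1N\sum_nH(A_n|V)=L+\frac1N\sum_nH(B_n|V)\\
&\ge L+\frac1NH(B|V)=(1+1/N)L .
\end{aligned}
$$
Every inequality is thus tight up to $o(L)$. This gives (a), (b), $H(A_n|V)\simeq L/N$ and $C(B|V)\simeq0$. Exchanging the two messages gives the rest. ∎

The main step is the following information inequality.

**Lemma 4.** *Let $V$, $W$ and $X=(X_1,\dots,X_m)$ be finite random variables, with $V$ and $W$ independent. Then*
$$
I(X;W)+C(X|V)+m2^mC(X|W)\ \ge\ (1-1/e)\sum_jI(X_j;W). \tag{4}
$$
*If all the variables are linear functions of a uniform vector over a finite field, then*
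$$
I(X;W)+C(X|V)\ \ge\ \sum_jI(X_j;W). \tag{5}
$$

*Proof.* Put $u=\sum_jI(X_j;W)$, $t=C(X|V)$ and $\eta=2^mC(X|W)$. Apply Lemma 1 to $(W,X)$, and call the two versions $X$ and $\tilde X$. Draw $V$ from its conditional distribution given $(W,X)$, conditionally independently of $\tilde X$. Then $I(\tilde X;X,V|W)\le\eta$.

Fix $J\subseteq\{1,\dots,m\}$. Since $V$ and $W$ are independent,
$$
I(\tilde X_J;V)\le I(\tilde X_J;V|W)\le\eta .
$$
We also have $I(\tilde X_J;X,V)\le I(X_J;W)+\eta$. Using item 1 of Lemma 1 in the first line, and (2) in the third,
$$
\begin{aligned}
\sum_jI(X_{J\setminus\{j\}};X_j)&=\sum_jI(\tilde X_{J\setminus\{j\}};X_j)\\
&\le mI(\tilde X_J;V)+\sum_jI(\tilde X_J;X_j|V)\\
&\le(m-1)I(\tilde X_J;V)+I(\tilde X_J;X,V)+t\\
&\le I(X_J;W)+t+m\eta .
\end{aligned}\tag{6}
$$

Now let $J$ contain each index independently with probability $p$, and let $f(p)=\mathbb E\,I(X_J;W)$. Differentiating this polynomial and applying (6),
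$$
\begin{aligned}
f'(p)&=\sum_j\mathbb E\,I(X_j;W|X_{J\setminus\{j\}})\\
&\ge\sum_j\Big(I(X_j;W)-\mathbb E\,I(X_j;X_{J\setminus\{j\}})\Big)\ \ge\ u-f(p)-t-m\eta .
\end{aligned}
$$
Thus $F=f+t+m\eta$ satisfies $F'+F\ge u$ and $F(0)\ge0$. This is the differential inequality familiar from the continuous greedy algorithm [17]. Integrating $(e^pF)'\ge e^pu$ gives $F(1)\ge(1-1/e)u$, which is (4).

In the linear case, apply (3) with $A=X_j$ and $B=(X_1,\dots,X_{j-1})$, and sum over $j$. This gives $C(X)\le C(X|V)+C(X|W)$. Since $I(X;W)=u-C(X)+C(X|W)$, inequality (5) follows. ∎

*Proof of Theorem 2.* Draw a query tuple for $V$, with answers $B=(B_j)_{j\in\mathbb Z_N}$. For each $j$, draw a query tuple for $W$, conditioned to agree with the first tuple at database $j$. By privacy this is possible, and each new tuple is distributed as an ordinary request for $W$. Denote its answers by $(X_{j,n})_{n\in\mathbb Z_N}$, so that $X_{j,j}=B_j$.

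Fix a database $n$, and let $X=(X_{j,n})_{j\in\mathbb Z_N}$. This tuple is a function of $S_n$. By Lemma 3(b), $H(B_j|X_{j,n},W)\simeq0$ for every $j$. With Lemma 3(d), we get
$$
L=H(B|W)\lesssim H(X|W)\le\sum_jH(X_{j,n}|W)\simeq L .
$$
Hence
$$
H(X|W)\simeq L,\qquad C(X|W)\simeq0. \tag{7}
$$
In particular $H(S_n|W)\gtrsim L$. Exchanging the messages gives $H(S_n|V)\gtrsim L$.

Lemma 3(d) also gives $C(X|V)\simeq L-H(X|V)$. Therefore
$$
\begin{aligned}
H(S_n)&=H(S_n|V)+I(S_n;V)\gtrsim L+I(X;V)\\
&=L+I(X;W)+H(X|W)-H(X|V)\\
&\simeq L+I(X;W)+C(X|V).
\end{aligned}
$$
Apply (4) for each realization of the queries, average, and use (7). This yields
$$
H(S_n)\gtrsim L+(1-1/e)\sum_jI(X_{j,n};W).
$$
By Lemma 3(a) and (d), $\sum_nI(X_{j,n};W)\simeq L/N$ for each $j$. Summing over $n$,
$$
NL\bar\alpha\ge\sum_nH(S_n)\gtrsim NL+(1-1/e)L .
$$
This is the first claim. For linear codes, (5) replaces the factor $1-1/e$ by $1$, and the code (1) meets the resulting bound. ∎

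### 4.3 Specialization to Grid Codes

For grid codes, the gain in Theorem 1 has the optimal order.

**Theorem 3.** *For every $N\ge2$,*
$$
\frac{\gamma}{N(N-1)}\ \le\ \alpha_{\rm lin}(N,2)-\alpha_{\rm grid}(N,2)\ \le\ \frac2{N^2}.
$$

The idea is that a single copy of the grid serves all the databases at once. Their savings can then be added up and charged to just two rows of the grid.

*Proof.* The left inequality follows from Theorems 1 and 2. For the right one, put $V=W_1$ and $W=W_2$. Each column $T_j=(A_{ij})_i$ determines $V$, and each row $R_i=(A_{ij})_j$ determines $W$. Each line is used with probability $1/N$. The non-negative quantities that are $o(L)$ in Lemma 3(a)–(c) are therefore $o(L)$ on every individual line. A subscript $<j$ denotes the indices $0,\dots,j-1$.

*The total saving.* Database $n$ can produce $(A_{n-j,j})_j$. By the chain rule and Lemma 3(a),
$$
\sum_nH(S_n)\gtrsim(N+1)L-\Delta,\qquad\Delta=\sum_{n,j}I\big(A_{n-j,j};(A_{n-l,l})_{l<j}\big). \tag{8}
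$$
It suffices to show that $\Delta\lesssim2L/N$.

*Choosing two rows.* By Lemma 3(b) and (c),
$$
\sum_iH(R_i|W)\simeq\sum_iH(A_{i0}|W)\simeq H(T_0|W)=L .
$$
Since $H(R_0,\dots,R_{N-1}|W)=L$, the rows have total correlation $o(L)$ given $W$. Let $r\ne s$ index two rows with the smallest values of $H(R_i|W)$. Since $V$ and $W$ are independent,
$$
I(R_r,R_s;V)\le H(R_r|W)+H(R_s|W)\lesssim2L/N. \tag{9}
$$

*Copying the grid.* Apply Lemma 1 to $W$ and the $N$ rows. This gives two arrays $A$ and $\tilde A$ with $I(A;\tilde A|W)\simeq0$. Let $V$ and $\tilde V$ be the messages decoded from their columns, and put $G=(V,\tilde V)$. Each of $V,\tilde V$ is independent of $W$, so
$$
I(V;\tilde A,W)\simeq0,\qquad I(\tilde V;A,W)\simeq0,\qquad H(W|G)\simeq L. \tag{10}
$$

The answers in each term of $\Delta$ lie in distinct rows. By item 1 of Lemma 1, we may therefore replace $(A_{n-l,l})_{l<j}$ by $(\tilde A_{n-l,l})_{l<j}$, which is part of $\tilde T_{<j}$. For fixed $j$, the answer $A_{n-j,j}$ runs over the column $T_j$ as $n$ varies. Hence (2) and Lemma 3(a) give
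$$
\Delta\le\sum_j\sum_iI(A_{ij};\tilde T_{<j})\lesssim\sum_jI(T_j;\tilde T_{<j}). \tag{11}
$$

*Reducing to the two rows.* Put $B_j=A_{rj}$ and $\tilde B_j=\tilde A_{sj}$. Then
$$
\begin{aligned}
I(T_j;\tilde T_{<j})&\le I(V;\tilde T_{<j},\tilde V)+I(T_j;\tilde V|V)+I(T_j;\tilde T_{<j}|G)\\
&\simeq I(B_j;\tilde B_{<j}|G)\\
&\le H(B_j|V)-H(B_j|B_{<j},\tilde B_{<j},G).
\end{aligned}\tag{12}
$$
The middle line uses (10) for the first two terms, and Lemma 3(b) in both arrays for the third.

By Lemma 3(c), $\sum_jH(B_j|V)\simeq H(R_r|V)=L$. Since $B=(B_j)_j$ determines $W$, the chain rule and (10) give
$$
L\lesssim H(B,\tilde B|G)=\sum_jH(B_j|B_{<j},\tilde B_{<j},G)+\sum_jH(\tilde B_j|B_{\le j},\tilde B_{<j},G).
$$
Combining these two facts with (11) and (12), and dropping $G$ from the conditioning,
$$
\Delta\lesssim\sum_jH(\tilde B_j|B_{\le j},\tilde B_{<j}).
$$
Because $r\ne s$, the pair $(B,\tilde B)$ is distributed as $(R_r,R_s)$. We can thus evaluate the last sum in the original code, where Lemma 3(b) gives $H(A_{sj}|A_{rj},V)\simeq0$:
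$$
\Delta\lesssim\sum_jH(A_{sj}|A_{r,\le j},A_{s,<j})\simeq\sum_jI(A_{sj};V|A_{r,\le j},A_{s,<j})\le I(R_r,R_s;V).
$$
The last step is the chain rule. By (9), $\Delta\lesssim2L/N$, and (8) gives $\alpha_{\rm grid}(N,2)\ge1+1/N-2/N^2$. ∎

We finally let the number of messages grow.

**Theorem 4.** *For every $K\ge3$,*
$$
K-\frac12-\frac{9(K-1)}{2^{K+1}}\ \le\ \alpha_{\rm grid}(2,K)\ \le\ K-\frac12 .
$$

For $K\ge6$, this lower bound for grid codes exceeds the general bound $K-1+2^{-K}$ of [7]. In the linear code of [8], both databases know the $K-1$ sums $W_1\oplus W_j$. The proof builds a substitute for each sum in an arbitrary grid code, using a copy in place of common information as in [18].

*Proof.* The upper bound is the code of [8] in Section 2.2. For the lower bound, let $W=(W_1,\dots,W_K)$, and let $e_k$ be the $k$-th unit vector.

*Equality conditions.* For uniform $q\in\mathbb Z_2^K$, put $\phi(J)=\mathbb E_qH(A_q|W_J)$. For $k\notin J$, correctness gives
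$$
2\phi(J)=L+\phi(J\cup\{k\})+\mathbb E_qI(A_q;A_{q+e_k}|W_J)+\mathbb E_qH(A_q|A_{q+e_k},W_{J\cup\{k\}}).
$$
We have $\phi(\{1,\dots,K\})=0$ and $\phi(\emptyset)\le\bar\beta L\simeq(1-2^{-K})L$. Iterating the identity along any ordering of the messages shows that its last two terms are always $o(L)$. Hence, for all $q$, $J$ and $k\notin J$,
$$
H(A_q|A_{q+e_k},W_k)\simeq0,\qquad I(A_q;A_{q+e_k}|W_J)\simeq0,\qquad\phi(J)\simeq(1-2^{|J|-K})L. \tag{13}
$$

*Two pairs of answers.* Fix $j\in\{2,\dots,K\}$ and $k\notin\{1,j\}$, and put $U=(W_1,W_j)$. By (13), $\mathbb E_qI(A_q;U)\simeq3\cdot2^{-K}L$. We can therefore choose $q$ and $q'=q+e_k$ with
$$
2I(A_q;U)+I(A_{q'};U)\lesssim9\cdot2^{-K}L. \tag{14}
$$
Let
$$
P=(A_q,A_{q+e_1+e_j}),\qquad P'=(A_{q'},A_{q'+e_1+e_j}).
$$
One database can produce $P$, and the other can produce $P'$.

Two applications of the first relation in (13) give $H(P|A_q,U)\simeq0$, and likewise $H(P'|A_{q'},U)\simeq0$. The second relation then gives
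$$
I(P;P'|U)\simeq0. \tag{15}
$$
The answers $A_q,A_{q'}$ determine $W_k$, so (13) also gives $H(P|P',A_q)\simeq0$. With (15),
$$
I(P;U|P')=H(P|P')-H(P|P',U)\lesssim H(A_q)-H(A_q|U)=I(A_q;U). \tag{16}
$$
In the same way, $I(P';U|P)\lesssim I(A_{q'};U)$. Finally, $H(A_{q+e_j}|P,W_1)\simeq0$ by (13), and $A_q,A_{q+e_j}$ determine $W_j$. Hence
$$
H(W_j|P,W_1)\simeq0. \tag{17}
$$

*The substitute for $W_1\oplus W_j$.* Generate $Z_j$ from $(P',U)$ using fresh randomness, according to the conditional distribution of $P$ given $(P',U)$. By (15) and (16),
$$
I(Z_j;W|U)=I(P;P'|U)\simeq0,\qquad I(Z_j;W|P')=I(P;U|P')\lesssim I(A_q;U).
$$
Expanding $I(P';U|P,Z_j)\ge0$ gives
$$
H(Z_j|P)+H(Z_j|P,P',U)\le H(Z_j|P,P')+H(Z_j|P,U)+I(P';U|P).
$$
Since $P,P',U$ are functions of $W$, subtracting $2H(Z_j|W)$ from both sides yields
$$
I(Z_j;W|P)\le I(Z_j;W|P')+I(Z_j;W|U)+I(P';U|P)\lesssim I(A_q;U)+I(A_{q'};U).
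$$
By (14), it follows that
$$
I(Z_j;W|S_0)+I(Z_j;W|S_1)\lesssim9\cdot2^{-K}L. \tag{18}
$$

*Adding the contributions.* Let $Z=(Z_2,\dots,Z_K)$. The pair $(Z_j,U)$ is distributed as $(P,U)$, so (17) gives $H(W_j|Z_j,W_1)\simeq0$. Hence $I(Z;W)\gtrsim(K-1)L$. The $Z_j$ are independent given $W$, so $I(Z;W|S_n)\le\sum_jI(Z_j;W|S_n)$. Using (2) and (18),
$$
\begin{aligned}
I(S_0;S_1)&\ge I(Z;S_0)+I(Z;S_1)-I(Z;W)\\
&=I(Z;W)-I(Z;W|S_0)-I(Z;W|S_1)\\
&\gtrsim(K-1)(1-9\cdot2^{-K})L .
\end{aligned}
$$
The two databases together determine $W$, so $2L\bar\alpha\ge H(S_0)+H(S_1)=KL+I(S_0;S_1)$. The lower bound follows. ∎

## 5 Conclusion

For two messages at the minimum retrieval rate, the advantage of non-linear codes found in [6] persists for every number of databases, but it is limited. Every single-round zero-error code needs at least a fraction $1-1/e$ of the excess storage of the best linear code. Within the grid structure, the best saving is $\Theta(1/N^2)$ for two messages. For two databases and $K$ messages, a grid code saves at most $O(K2^{-K})$ over the linear code of [8].

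We have not determined $\alpha^*(N,2)$ exactly, and two questions remain open. The first is whether $N(\alpha^*(N,2)-1)$ tends to $1$. By Theorem 3, a negative answer would require a different query structure. The second is whether any code for two databases and $K\ge3$ messages attains the minimum retrieval rate with storage below $K-1/2$.
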